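\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title{Backward uniqueness and the existence of optimal controls for backward stochastic partial differential equations with nonconvex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study optimal controls, adapted to the given Brownian filtration, for linear backward stochastic evolution equations. The cost is the sum of a strongly convex control cost and of state costs that are bounded below and have Lipschitz gradients, but need not be convex. Suppose that the leading operator $A$ is deterministic, the Gelfand triple is compact, and the drift does not contain the martingale integrand. We prove that $A$ has the backward uniqueness property, for finite systems with square integrable potentials, if and only if every such problem for a finite system with leading operator $A$ has an optimal control for at least one terminal value. The same holds for solvability of the stochastic Hamiltonian systems. When these conditions hold, each problem is well posed outside a $\sigma$-porous set of terminal values. This last conclusion also holds for Dirichlet problems whose leading coefficients are It\^o processes with bounded drift and diffusion. In contrast, we give a uniformly parabolic equation, with a leading coefficient that is H\"older continuous of every order below one and a bounded rank-one term, and a bounded smooth state cost, for which no terminal value admits an optimal control.
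\end{abstract}

\section{Introduction}

This paper deals with the optimal control of a linear backward stochastic partial differential equation (BSPDE), written as the backward stochastic evolution equation
\begin{equation}\label{state}
\left\{
\begin{aligned}
dy(t)&=\big[A_C(t)y(t)+B(t)z(t)+D(t)u(t)+G(t)\big]dt+z(t)\,dW(t),\\
y(T)&=\xi ,
\end{aligned}
\right.
\end{equation}
under the cost
\begin{equation}\label{cost}
J(\xi,u)=\E\Big[\int_0^T\big\{l(t,y(t),z(t))+q(t,u(t))\big\}dt+h(y(0))\Big].
\end{equation}
Here $A_C=A+C$, the leading operator $A$ is coercive in a Gelfand triple $V\subset H\subset V^*$, and $B,C,D$ are of order zero. Controls must be adapted to the filtration of the Brownian motion $W$. Meng, Shen and Shi \cite{MSS} proved that an optimal control exists when the cost is convex and its gradients in the state are strongly monotone. Their operator $A$ is merely measurable in time, and no finer property of it plays a role. We ask what remains of this result when $l$ and $h$ are not convex.

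Without noise the answer is simple. If $V\subset H$ is compact, so is the map $u\mapsto y$, and the direct method gives a minimizer for every $A$ and $\xi$. With noise there is no compactness in $\omega$. One way around this is to change the probability space. For finite-dimensional backward systems this gives weak or relaxed optimal controls, with an additional orthogonal martingale in the state equation \cite{BKMT,BLRT}.

A second way keeps the filtration and relies on convexity, either directly \cite{BGM,SW} or through the maximum principle \cite{MS}. The latter leads to the stochastic Hamiltonian system
\begin{equation}\label{ham}
\left\{
\begin{aligned}
dk&=-\big[A_C^*k+l_y(t,y,z)\big]dt-\big[B^*k+l_z(t,y,z)\big]dW,\\
dy&=\big[A_Cy+Bz+D\gamma(t,D^*k)+G\big]dt+z\,dW,\\
k(0)&=-h_y(y(0)),\qquad y(T)=\xi ,
\end{aligned}
\right.
\end{equation}
where $\gamma$ minimizes the Hamiltonian. Infinite-dimensional coupled systems have been solved on short intervals \cite{Gu}, and on arbitrary intervals by the monotonicity method of \cite{HP,PW}, as in \cite{MSS}.

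We show that, without convexity, existence is governed by \emph{backward uniqueness}: the property that a solution of $|k'+A^*k|\le\alpha(t)|k|$ which vanishes at time $T$ vanishes identically. This property has been studied since Lions and Malgrange \cite{LM}. It holds for symmetric operators that are regular enough in time \cite{BT,DP,LM}, and it can fail for H\"older continuous coefficients \cite{DP,Mi}. Let $A$ be deterministic, $V\subset H$ compact and $B=0$, and allow finite systems of equations. Our main result, Theorem \ref{main}, is the following alternative.
\begin{itemize}
\item If $A$ has the backward uniqueness property, then every problem satisfying the assumptions of Section 2 has, for generic $\xi$, a unique optimal control, and all minimizing sequences converge to it.
\item If not, then for a suitable $C$ there is a bounded smooth cost $l(t,y)$ with no optimal control for \emph{any} $\xi$. There is also a smooth cost for which \eqref{ham} has no solution for any $\xi$.
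\end{itemize}
The first conclusion extends to random $A$ and $B$ under a mean-square form of backward uniqueness (Theorem \ref{generic}). We verify that form for the Dirichlet problem of \cite{MSS} when its leading coefficients are It\^o processes with bounded drift and diffusion.

Several ingredients are classical. Generic existence through differentiability of a value function goes back to Baranger \cite{Ba} and Ekeland and Lebourg \cite{EL}. In deterministic control, differentiability fixes an endpoint of the adjoint and thereby the optimal trajectory \cite{CS}. A related compactness condition for nonconvex control of ordinary differential equations is studied in \cite{CDZ}. Tsirelson's example \cite{Ts} has been connected with stochastic control in \cite{CR,WZ}, and we use a variant of it.

The new difficulty is that $k(T)$ must determine a solution of the coupled stochastic system \eqref{ham}, stably, while the hypothesis concerns a deterministic inequality and is only qualitative. Two steps close this gap. Lemma \ref{reduction} turns the whole coupling, including its martingale part, into a drift that is controlled in mean square. Theorem \ref{gauss} passes from mean-square inequalities to deterministic ones by Gaussian sampling.

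Section 2 fixes the setting. Section 3 contains the main theorems and their proofs. Two concrete equations are treated in Section 4, and Section 5 lists what is left open.

\section{Preliminaries and problem formulation}

Let $W$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\F,\mathbb P)$, let $(\F_t)$ be its augmented natural filtration, and let $0<T<\infty$. Let $V\subset H\subset V^*$ be a Gelfand triple of separable real Hilbert spaces with duality $\langle\cdot,\cdot\rangle$, and let $U$ be another separable real Hilbert space. We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $H$, $U$ and $\R^d$. The letter $K$ denotes constants that may change from line to line. We use the following spaces:
\begin{itemize}
\item $\cH_t=L^2(\Omega,\F_t;H)$, a separable Hilbert space with norm $\|X\|=(\E|X|^2)^{1/2}$;
\item $M^2(s,s';X)$, the predictable $X$-valued processes with $\|\varphi\|_{M^2}^2=\E\int_s^{s'}|\varphi|_X^2dt<\infty$;
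\item $V^N\subset H^N\subset (V^*)^N$, the triple for systems of $N$ equations, on which $A$ acts componentwise.
\end{itemize}

All coefficients are predictable in $(t,\omega)$, in the weak sense for operators, and all bounds below are uniform in $(t,\omega)$. \textbf{Assumption A} consists of the following conditions.
\begin{enumerate}
\item[\bf(A.1)] $B$ and $D$ are bounded in $\mathscr L(H)$ and $\mathscr L(U,H)$, and $G\in M^2(0,T;H)$. Moreover, $|C(t)|_{\mathscr L(H)}\le c(t)$ for a deterministic $c\in L^2(0,T)$.
\item[\bf(A.2)] $A$ is bounded in $\mathscr L(V,V^*)$, and $\langle A(t)y,y\rangle+K|y|^2\ge K^{-1}|y|_V^2$ for $y\in V$.
\item[\bf(A.3)] The functions $l(t,\omega,\cdot):V\times H\to\R$ and $h:H\to\R$ are bounded below and Fr\'echet differentiable. The maps $(l_y,l_z):V\times H\to V^*\times H$ and $h_y:H\to H$ are Lipschitz. The process $l(\cdot,0,0)$ is integrable and $(l_y,l_z)(\cdot,0,0)$ is square integrable.
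\item[\bf(A.4)] The control set $U_0\subset U$ is closed and convex and contains $0$. The function $q(t,\omega,\cdot)$ is continuous, $0\le q\le K(1+|u|^2)$, and $q-\frac\mu2|u|^2$ is convex for some $\mu>0$.
\end{enumerate}
Comparing $q$ at $0$, $u/2$ and $u$ gives $q\ge\frac\mu4|u|^2-K$. Hence
\begin{equation}\label{coercive}
J(\xi,u)\ge\tfrac\mu4\|u\|_{M^2}^2-K .
\end{equation}
Let $\gamma(t,p)$ be the minimizer of $(p,u)+q(t,u)$ over $u\in U_0$. By strong convexity, $\gamma$ is predictable and $\mu^{-1}$-Lipschitz in $p$, and $\gamma(t,0)$ is bounded. Let $\mathcal A$ be the set of $U_0$-valued elements of $M^2(0,T;U)$.

\begin{problem}\label{prob}
Given $\xi\in\cH_T$, find $\bar u\in\mathcal A$ that attains $v(\xi):=\inf_{u\in\mathcal A}J(\xi,u)$.
\end{problem}

We call the problem \emph{well posed at $\xi$} if it has a unique optimal control and every minimizing sequence converges to it in $M^2(0,T;U)$.

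For $\theta=(a,b)\in M^2(s,T;V^*\times H)$ consider the forward equation
\begin{equation}\label{see}
dk=-(A_C^*k+a)\,dt-(B^*k+b)\,dW .
\end{equation}
The \emph{adjoint process} of $(\xi,u)$ is its solution on $[0,T]$ with $\theta=(l_y,l_z)(t,y,z)$ and $k(0)=-h_y(y(0))$. The following facts are standard for $C=0$; see \cite{KR,MS,Pe}. The term $C$ is added by the usual contraction argument with weight $\exp(\pm K\int_0^t(1+c^2)dr)$.

\begin{theorem}\label{linear}
Assume {\rm(A.1)} and {\rm(A.2)}. Equation \eqref{state} has a unique solution $(y,z)\in M^2(0,T;V\times H)$. Given $k(s)\in\cH_s$, equation \eqref{see} has a unique solution $k\in M^2(s,T;V)$. Both $y$ and $k$ have continuous paths in $H$, and
\begin{align*}
\E\sup_t|y(t)|^2+\|(y,z)\|_{M^2}^2&\le K\big(\|\xi\|^2+\|Du+G\|_{M^2}^2\big),\\
\E\sup_t|k(t)|^2+\|k\|_{M^2}^2&\le K\big(\|k(s)\|^2+\|\theta\|_{M^2}^2\big).
\end{align*}
Moreover,
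\begin{equation}\label{duality}
\E(k(T),\xi)-\E(k(s),y(s))=\E\int_s^T\big[(k,Du+G)-\langle a,y\rangle-(b,z)\big]dt .
\end{equation}
\end{theorem}

Solutions of \eqref{ham} are understood in the same spaces. Let $\Phi(t,s):\cH_s\to\cH_t$ be the solution operator of \eqref{see} with $\theta=0$. For $f\in M^2(s,T;H)$, the solution of
\begin{equation}\label{aux}
d\eta=-(A_C^*\eta-f)\,dt-B^*\eta\,dW
\end{equation}
satisfies
\begin{equation}\label{duhamel}
\eta(t)=\Phi(t,s)\eta(s)+\int_s^t\Phi(t,r)f(r)\,dr,\qquad
\|\eta(t)\|\le K\|\eta(s)\|+K\int_s^t\|f(r)\|\,dr .
\end{equation}
The integral is a Bochner integral in $\cH_T$. The formula follows by applying \eqref{duality} to homogeneous backward equations with terminal time $t$.

We use two notions of backward uniqueness. The first involves no probability.

\begin{definition}\label{defBU}
A deterministic $A$ has the \emph{backward uniqueness property} (BU) if the following holds for all $N\ge1$, $s\in[0,T)$ and $\alpha\in L^2(s,T)$. If $k\in L^2(s,T;V^N)\cap H^1(s,T;(V^*)^N)$ satisfies
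\[
|k'(t)+A^*(t)k(t)|\le\alpha(t)|k(t)|\quad\text{a.e.},\qquad k(T)=0,
\]
with norms in $H^N$, then $k=0$.
\end{definition}

\begin{definition}\label{defS}
Equation \eqref{state} has the \emph{stability property} (S) if the following holds for all $0\le s<s'\le T$ and $L>0$. Let $\eta_n$ solve \eqref{aux} on $[s,s']$ with sources $f_n$, and suppose that
\[
\sup_n\|\eta_n(s)\|<\infty,\qquad \|\eta_n(s')\|\to0,\qquad
\|f_n(t)\|\le L\|\eta_n(t)\|+\varepsilon_n(t)\quad\text{a.e.},
\]
where $0\le\varepsilon_n\to0$ in $L^2(s,s')$. Then $\int_s^{s'}\|\eta_n(t)\|^2dt\to0$.
\end{definition}

For such a sequence, $\|\eta_n(t)\|$ is uniformly bounded by Gronwall's inequality. If the conclusion of Definition \ref{defS} holds, then $f_n\to0$ in $M^2$, and averaging \eqref{duhamel} over the initial time gives
\begin{equation}\label{pointwise}
\|\eta_n(t)\|\to0\qquad\text{for every }t\in(s,s'].
\end{equation}

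Finally, we recall a theorem of Preiss and Zaj\'i\v cek \cite{PZ}. A $\sigma$-porous set is in particular meagre, so its complement contains a dense $G_\delta$ set.

\begin{theorem}\label{PZthm}
A continuous convex function on a Banach space with separable dual is Fr\'echet differentiable outside a $\sigma$-porous set.
\end{theorem}

\section{Main Results}

We state three theorems, deduce the main result from them, and then give their proofs. In the first theorem all coefficients may be random.

\begin{theorem}\label{generic}
Let Assumption A and {\rm(S)} hold. Then Problem \ref{prob} is well posed at $\xi$ if and only if $v$ is Fr\'echet differentiable at $\xi$, and this is the case for all $\xi$ outside a $\sigma$-porous subset of $\cH_T$. For such $\xi$, the optimal state and its adjoint process solve \eqref{ham}, and the optimal control is $\gamma(t,D^*k)$.
\end{theorem}

\begin{theorem}\label{gauss}
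Assume {\rm(A.1)} and {\rm(A.2)}. Let $V\subset H$ be compact, let $B=0$, and let $A$ be deterministic with property {\rm(BU)}. Then {\rm(S)} holds.
\end{theorem}

\begin{theorem}\label{obstruction}
Let $A$ and $C$ be deterministic and satisfy {\rm(A.1)} and {\rm(A.2)}. Take $B=0$, $G=0$, $U_0=U=H$, $D=I$, $q=\frac12|u|^2$ and $h=0$. Let $s<T$, and let $\kappa$ be a deterministic solution of $\kappa'+A_C^*\kappa=0$ on $[s,T]$ with $\kappa(s)\ne0$.
\begin{enumerate}
\item[\rm(i)] There is a deterministic $l(t,y)$, bounded together with all its derivatives in $y$, such that no optimal control exists whenever $(\xi,\kappa(T))=0$ a.s.
\item[\rm(ii)] For two copies of the state equation there is a deterministic $l(t,y,z)$, bounded below and with bounded derivatives of all positive orders in $(y,z)$, with the following property. System \eqref{ham} has no solution whenever $(\xi_1,\kappa(T))=(\xi_2,\kappa(T))=0$ on some event $\Omega_0\in\F_s$ of positive probability.
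\end{enumerate}
\end{theorem}

By a \emph{problem over $A$} we mean Problem \ref{prob} posed in $H^N$ for some $N\ge1$, with leading operator $A$, with $B=0$, and with any other data satisfying Assumption A. These other data may be random, and $l$ may depend on $z$.

\begin{theorem}\label{main}
Let $V\subset H$ be compact, and let $A$ be deterministic and satisfy {\rm(A.2)}. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] $A$ has the backward uniqueness property.
\item[\rm(b)] Every problem over $A$ is well posed for all $\xi$ outside a $\sigma$-porous set.
\item[\rm(c)] Every problem over $A$ has an optimal control for at least one $\xi$.
\item[\rm(d)] The Hamiltonian system of every problem over $A$ has a solution for at least one $\xi$.
\end{enumerate}
In {\rm(c)} it suffices to consider the costs $\E\int_0^T\{l(t,y)+\frac12|u|^2\}dt$ with $l$ deterministic, bounded and smooth in $y$.
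\end{theorem}

\begin{proof}
Property (BU) passes from $H$ to $H^N$, so (a) implies (b) by Theorems \ref{gauss} and \ref{generic}. Clearly (b) implies (c). Statement (c) implies (d), because every optimal control yields a solution of \eqref{ham} by Lemma \ref{minseq}(ii) below.

Suppose that (a) fails. Then for some $N$ there is a nonzero $H^N$-valued $\kappa$ with $\kappa(T)=0$ such that $F=\kappa'+A^*\kappa$ satisfies $|F|\le\alpha|\kappa|$ on $[s,T]$, where $0\le\alpha\in L^2$. After increasing $s$ we have $\kappa(s)\ne0$. Put
\begin{equation}\label{defC}
C(t)y=-\frac{(y,F(t))}{|\kappa(t)|^2}\,\kappa(t),
\end{equation}
with $C(t)=0$ if $t<s$ or $\kappa(t)=0$. Then $|C(t)|_{\mathscr L(H^N)}\le\alpha(t)$ and $\kappa'+A_C^*\kappa=0$ on $[s,T]$. Since $\kappa(T)=0$, the conditions on $\xi$ in Theorem \ref{obstruction} hold for every $\xi$. Part (ii) shows that (d) fails. Part (i) shows that (c) fails for a cost of the stated form.
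\end{proof}

The exceptional set in (b) cannot be removed for any $A$. Indeed, apply Theorem \ref{obstruction} with $C=0$, $s>0$ and any $\kappa(s)\ne0$. Part (i) covers $\xi=0$. The terminal values covered by part (ii) are dense, since they include $\xi\mathbf 1_{\Omega\setminus\Omega_0}$ with $\mathbb P(\Omega_0)$ arbitrarily small.

The proof of Theorem \ref{generic} rests on two lemmas.

\begin{lemma}\label{minseq}
Let Assumption A hold. Let $(u_n)$ be a minimizing sequence at $\xi$, with adjoint processes $k_n$.
\begin{enumerate}
\item[\rm(i)] $v$ is continuous, and it is Fr\'echet differentiable outside a $\sigma$-porous set.
\item[\rm(ii)] $u_n-\gamma(\cdot,D^*k_n)\to0$ in $M^2$. In particular, an optimal control satisfies $\bar u=\gamma(\cdot,D^*\bar k)$.
\item[\rm(iii)] If $v$ is Fr\'echet differentiable at $\xi$, then $k_n(T)\to-\nabla v(\xi)$ in $\cH_T$.
\item[\rm(iv)] If the problem is well posed at $\xi$, then $v$ is Fr\'echet differentiable at $\xi$.
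\end{enumerate}
\end{lemma}

\begin{proof}
Let $J_0$ be $J$ without the term $q$, and let $k$ be the adjoint process of $(\xi,u)$. By (A.3) and Theorem \ref{linear} there is a constant $K_0$, independent of $(\xi,u)$, such that
\begin{equation}\label{taylor}
\Big|J_0(\xi+\zeta,u+w)-J_0(\xi,u)+\E(k(T),\zeta)-\E\int_0^T(D^*k,w)\,dt\Big|\le K_0\big(\|\zeta\|^2+\|w\|_{M^2}^2\big).
\end{equation}

(i) By \eqref{taylor}, $K_0\|\cdot\|^2-J(\cdot,u)$ has a supporting affine minorant at every point, so it is convex. Hence $K_0\|\cdot\|^2-v$ is convex. It is finite and locally bounded above by \eqref{coercive}, and so it is continuous. Now apply Theorem \ref{PZthm}.

(ii) The control $\tilde u_n=\gamma(\cdot,D^*k_n)$ minimizes $\Psi_n(u)=\E\int_0^T[(D^*k_n,u)+q(t,u)]dt$ over $\mathcal A$. With $d_n=\|u_n-\tilde u_n\|_{M^2}$, strong convexity gives $\Psi_n(u_n)-\Psi_n(\tilde u_n)\ge\frac\mu2d_n^2$. For $\delta\in(0,1]$, \eqref{taylor} and the convexity of $q$ yield
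\[
v(\xi)\le J\big(\xi,u_n+\delta(\tilde u_n-u_n)\big)\le J(\xi,u_n)-\delta\big(\tfrac\mu2-K_0\delta\big)d_n^2 .
\]
Fixing a small $\delta$, we obtain $d_n\to0$.

(iii) By \eqref{taylor}, $v(\xi+\zeta)\le J(\xi,u_n)-\E(k_n(T),\zeta)+K_0\|\zeta\|^2$. Expand the left side and take the supremum over $\|\zeta\|=\delta$. This gives
\[
\delta\|k_n(T)+\nabla v(\xi)\|\le J(\xi,u_n)-v(\xi)+o(\delta),
\]
where $o(\delta)$ does not depend on $n$. Let $n\to\infty$ and then $\delta\to0$.

(iv) For $\zeta\ne0$ choose $u_\zeta$ with $J(\xi+\zeta,u_\zeta)\le v(\xi+\zeta)+\|\zeta\|^2$, and let $k_\zeta$ be the adjoint process of $(\xi,u_\zeta)$. As $\zeta\to0$, the $u_\zeta$ stay bounded by \eqref{coercive}, so $J(\xi,u_\zeta)\to v(\xi)$ by \eqref{taylor}. Thus $u_\zeta\to\bar u$ and $k_\zeta(T)\to\bar k(T)$. The claim follows from
\[
-\E(k_\zeta(T),\zeta)-(K_0+1)\|\zeta\|^2\le v(\xi+\zeta)-v(\xi)\le-\E(\bar k(T),\zeta)+K_0\|\zeta\|^2 .\qedhere
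\]
\end{proof}

The difference of two adjoint processes is driven by a $V^*$-valued drift and by a martingale term, and both depend on the future of the controls. The next lemma replaces them by one $H$-valued drift without changing the value at $T$.

\begin{lemma}\label{reduction}
Let Assumption A hold and fix $\xi$. Let $u^1,u^2\in\mathcal A$ have adjoint processes $k^1,k^2$, and put $\hat k=k^1-k^2$ and $w=D(u^1-u^2)$. There is $f\in M^2(0,T;H)$ such that the solution of \eqref{aux} with $\eta(0)=\hat k(0)$ satisfies
\[
\|f(t)\|\le K\|w(t)\|\quad\text{for a.e. }t,\qquad
\|\hat k(t)-\eta(t)\|\le K\int_t^T\|w(r)\|\,dr\quad\text{for all }t .
\]
The constant $K$ does not depend on $\xi,u^1,u^2$.
\end{lemma}

\begin{proof}
Let $\mathcal Y=M^2(0,T;V\times H)$, whose dual is $\mathcal Y^*=M^2(0,T;V^*\times H)$. Put
\[
Y=(y^1-y^2,z^1-z^2)\in\mathcal Y,\qquad
\theta=(l_y,l_z)(t,y^1,z^1)-(l_y,l_z)(t,y^2,z^2)\in\mathcal Y^* .
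\]
Define a linear map $\Theta:\mathcal Y\to\mathcal Y^*$ pointwise in $(t,\omega)$ by
\[
\Theta X=\frac{(X,Y)_{V\times H}}{|Y|_{V\times H}^2}\,\theta\,\mathbf 1_{\{Y\ne0\}} .
\]
Then $\Theta Y=\theta$, and the norm of $\Theta$ is at most the Lipschitz constant in (A.3).

For $\vartheta\in\mathcal Y^*$, let $R_t\vartheta\in\cH_t$ be the value at $t$ of the solution of \eqref{see} with source $\vartheta$ and $k(0)=0$. The operators $R_t:\mathcal Y^*\to\cH_T$ are uniformly bounded and strongly continuous in $t$, and
\begin{equation}\label{khat}
\hat k(t)=\Phi(t,0)\hat k(0)+R_t\theta .
\end{equation}
The pair $Y$ solves the backward equation with source $w$ and terminal value $0$. By \eqref{duality}, the pairing of $\vartheta$ with $Y$ is therefore $\int_0^T\E(R_r\vartheta,w(r))\,dr$. This means that $Y=\int_0^TR_r^*w(r)\,dr$. The integrand is weakly measurable and $\mathcal Y$ is separable, so this is a Bochner integral. Consequently
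\[
\theta=\int_0^T\theta_r\,dr,\qquad \theta_r:=\Theta R_r^*w(r),\qquad \|\theta_r\|_{\mathcal Y^*}\le K\|w(r)\| .
\]

The value $R_r\vartheta$ depends only on the restriction of $\vartheta$ to $[0,r]$. Hence $R_r^*w(r)$ vanishes on $(r,T]$, and so does $\theta_r$, because $\Theta$ acts pointwise. Put $f(r)=R_r\theta_r$. Then $\|f(r)\|\le K\|w(r)\|$ and
\[
R_t\theta_r=\Phi(t,r)f(r)\qquad\text{for }t\ge r .
\]
The map $r\mapsto f(r)$ is measurable and $f(r)\in\cH_r$, so $f$ has a predictable version. By \eqref{khat} and \eqref{duhamel},
\[
\hat k(t)=\Phi(t,0)\hat k(0)+\int_0^t\Phi(t,r)f(r)\,dr+\int_t^TR_t\theta_r\,dr=\eta(t)+\int_t^TR_t\theta_r\,dr ,
\]
which gives the second estimate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
By Lemma \ref{minseq}, it remains to prove well-posedness at a point $\xi$ where $v$ is differentiable. It suffices to show that $u_n^1-u_n^2\to0$ for any two minimizing sequences. Indeed, all minimizing sequences are then Cauchy with a common limit, and this limit is optimal because $\mathcal A$ is closed and $J$ is continuous.

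Apply Lemma \ref{reduction} to $u_n^1,u_n^2$ to obtain $\hat k_n,w_n,f_n,\eta_n$, and put $\rho_n(t)=\|w_n(t)\|$. By \eqref{coercive} and Theorem \ref{linear}, $\|\eta_n(t)\|$ is uniformly bounded. By Lemma \ref{minseq}(iii), $\eta_n(T)=\hat k_n(T)\to0$. Lemma \ref{minseq}(ii) gives $\rho_n\le K\|\hat k_n\|+\varepsilon_n$, where here and below $\varepsilon_n$ denotes functions that tend to $0$ in $L^2(0,T)$. Thus
\begin{align}
\rho_n(t)&\le K\|\eta_n(t)\|+K\int_t^T\rho_n(r)\,dr+\varepsilon_n(t),\label{e1}\\
\|\eta_n(t')\|&\le K\|\eta_n(t)\|+K\int_t^{t'}\rho_n(r)\,dr\qquad(t\le t').\label{e2}
\end{align}

Suppose that $s'\in(0,T]$ satisfies
\begin{equation}\label{ind}
\|\eta_n(s')\|^2+\int_{s'}^T\rho_n^2\,dt\to0 ,
\end{equation}
as $s'=T$ does. Let $s=\max(s'-\tau,0)$, with $\tau>0$ to be chosen, and put $I_n(t)=\int_t^{s'}\rho_n\,dr$ for $t\in[s,s']$. Write \eqref{e1} at time $t'$, insert \eqref{e2}, and integrate over $t'\in[t,s']$. We get
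\[
I_n(t)\le K\tau\big(\|\eta_n(t)\|+I_n(t)\big)+o(1)
\]
uniformly in $t$, with $K$ independent of $\tau$ and $s'$. Fix $\tau$ with $K\tau\le\frac12$. Then $I_n(t)\le\|\eta_n(t)\|+o(1)$, and \eqref{e1} becomes
\[
\|f_n(t)\|+\rho_n(t)\le K\|\eta_n(t)\|+\varepsilon_n(t)\qquad\text{on }[s,s'].
\]
Property (S) gives $\int_s^{s'}\rho_n^2\,dt\to0$. By \eqref{pointwise}, \eqref{ind} now holds at every point of $(s,s']$.

We move to the left in steps of length $\tau/2$ until $s=0$, and conclude that $w_n\to0$ in $M^2(0,T;H)$. Theorem \ref{linear} gives $\hat k_n\to0$ in $M^2$, and Lemma \ref{minseq}(ii) gives $u_n^1-u_n^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
Suppose that (S) fails. Then there is a sequence as in Definition \ref{defS} with $\int_s^{s'}\|\eta_n\|^2dt\ge\delta>0$. Put $\beta=L+c\in L^2$. Splitting $f_n-C^*\eta_n$ by a deterministic scalar factor, we can write
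\begin{equation}\label{split}
\eta_n'+A^*\eta_n=g_n+e_n,\qquad \|g_n(t)\|\le\beta(t)\|\eta_n(t)\|,\qquad \|e_n(t)\|\le\varepsilon_n(t).
\end{equation}

\emph{Step 1: Gaussian replacement.}
The triple $X_n=(\eta_n(s),g_n,e_n)$ is a square integrable random element of $H\times L^2(s,s';H)^2$. Since $A$ is deterministic, $\eta_n$ is the image of $X_n$ under a fixed bounded linear map into $C([s,s'];H)$. Replace $X_n$ by a centred Gaussian element with covariance $\E[X_n\otimes X_n]$. This preserves the mean of every bounded quadratic form. Take five independent copies, stack them, and divide by $\sqrt5$. We obtain $H^5$-valued centred Gaussian processes $\tilde\eta_n,\tilde g_n,\tilde e_n$ that satisfy \eqref{split}, with $\|\tilde\eta_n(t)\|=\|\eta_n(t)\|$ for all $t$.

\emph{Step 2: a pathwise potential.}
A centred Gaussian element $Z$ of a Hilbert space satisfies $\E|Z|^4\le3(\E|Z|^2)^2$. If $\|\eta_n(t)\|>0$, diagonalizing the covariance shows that $|\tilde\eta_n(t)|^2/\|\eta_n(t)\|^2$ is a countable convex combination of variables with law $\chi_5^2/5$. Since $\E(\chi_5^2)^{-2}=\frac13$, Jensen's inequality gives
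\[
\E|\tilde\eta_n(t)|^{-4}\le\tfrac{25}3\|\eta_n(t)\|^{-4}.
\]
For such $t$ put $\alpha_n(t)=|\tilde g_n(t)|/|\tilde\eta_n(t)|$. For the other $t$ we have $\tilde g_n(t)=0$, and we put $\alpha_n(t)=0$. By the Cauchy--Schwarz inequality, $\E\,\alpha_n(t)^2\le5\beta(t)^2$ for a.e. $t$.

\emph{Step 3: choice of a sample.}
By the Paley--Zygmund inequality, $\int|\tilde\eta_n|^2dt\ge\delta/2$ with probability at least $1/12$. Each of the four variables
\[
\int\alpha_n^2\,dt,\qquad|\tilde\eta_n(s)|^2,\qquad|\tilde\eta_n(s')|^2,\qquad\int|\tilde e_n|^2dt
\]
exceeds $50$ times its mean with probability at most $1/50$. As $4/50<1/12$, we can choose one sample for each $n$ and obtain deterministic functions $k_n,\alpha_n$ with the following properties. The source $F_n=k_n'+A^*k_n$ satisfies $|F_n|\le\alpha_n|k_n|+\varepsilon_n'$, where $\varepsilon_n'\to0$ in $L^2$, and
\[
\sup_n\Big(|k_n(s)|^2+\int\alpha_n^2\,dt\Big)<\infty,\qquad k_n(s')\to0,\qquad\int|k_n|^2dt\ge\delta/2 .
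\]

\emph{Step 4: compactness.}
The energy inequality and Gronwall's inequality bound $k_n$ in $C([s,s'];H^5)\cap L^2(s,s';V^5)$. Hence $F_n$ is bounded in $L^2(s,s';H^5)$, and $k_n'$ is bounded in $L^2(s,s';(V^*)^5)$. Pass to a subsequence along which $k_n,k_n',F_n,\alpha_n$ converge weakly to $k,k',F,\alpha$. By the Aubin--Lions lemma, $k_n\to k$ strongly in $L^2(s,s';H^5)$. Thus $k\ne0$, $k(s')=0$ and $k'+A^*k=F$. For every measurable set $I$,
\[
\int_I|F|\,dt\le\liminf_n\int_I|F_n|\,dt\le\lim_n\int_I\alpha_n|k_n|\,dt=\int_I\alpha|k|\,dt .
\]
So $|F|\le\alpha|k|$ a.e. Extended by zero to $[s,T]$, the function $k$ contradicts (BU).
\end{proof}

For Theorem \ref{obstruction}(ii) we need an equation of Tsirelson type whose coefficient is smooth in space after the initial time.

\begin{lemma}\label{tsirelson}
Let $s<s_0\le T$, $t_n=s+2^{-n}(s_0-s)$, $I_n=(t_{n+1},t_n]$, $\Delta_n=|I_n|$ and $\beta_n=128\Delta_n^{-1/2}$ for $n\ge0$. Let $e_n=(1,0)$ for even $n$ and $e_n=(0,1)$ for odd $n$. Define
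\[
\sigma(t,Y)=\cos\big(\beta_nY\cdot e_{n+1}+2\pi(t-t_{n+1})/\Delta_n\big)\,e_n,\qquad t\in I_n,\ Y\in\R^2 .
\]
If a continuous $(\F_t)$-adapted process satisfies $dY=\sigma(t,Y)\,dW$ on $(s,s_0]\times\Omega_0$, where $\Omega_0\in\F_s$, then $\mathbb P(\Omega_0)=0$.
\end{lemma}

\begin{proof}
Let $X$ be normal with any mean and standard deviation $\varsigma>0$. Its density modulo $\pi$ is at most $1+\varsigma^{-1}$, so $\mathbb P(|\sin X|\le\delta)\le\pi(1+\varsigma^{-1})\delta$. Integration gives
\begin{equation}\label{negmom}
\E|\sin X|^{-1/2}\le4(1+\varsigma^{-1/2}).
\end{equation}

Fix $j\ge1$ and let $W^j=\int_0^\cdot(1-2\cdot\mathbf 1_{I_j})\,dW$, which is again an $(\F_t)$-Brownian motion. Write $Y$ as a nonanticipating functional of $W$, and let $Y^j$ be the same functional of $W^j$. Then $Y^j=Y$ up to time $t_{j+1}$, and on $\Omega_0$ the process $Y^j$ solves the equation driven by $W^j$. Put
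\[
X_n=(Y-Y^j)(t_n)\cdot e_n,\qquad S_j=1,\qquad S_n=|\sin(\beta_nX_{n+1}/2)|\quad(n<j).
\]
During $I_n$ the components along $e_{n+1}$ do not move. Therefore, on $\Omega_0$ and conditionally on $\F_{t_{n+1}}$, the variable $X_n$ is normal with variance $2\Delta_nS_n^2$ for every $n\le j$. For $n=j$ this is due to the change of sign. For $n<j$ it follows from
\[
\int_0^1\big[\cos(x+2\pi t)-\cos(x'+2\pi t)\big]^2dt=2\sin^2\frac{x-x'}2 .
\]
Thus $\beta_nX_{n+1}/2$ has conditional standard deviation $64S_{n+1}$ for $n<j$. By \eqref{negmom},
\[
\E\big[\mathbf 1_{\Omega_0}S_n^{-1/2}\big]\le4+\tfrac12\E\big[\mathbf 1_{\Omega_0}S_{n+1}^{-1/2}\big],
\qquad\text{so}\qquad\E\big[\mathbf 1_{\Omega_0}S_0^{-1/2}\big]\le8
\]
for every $j$.

On the other hand, $\Psi(W^j)\to\Psi(W)$ in probability for every measurable functional $\Psi$. This is clear for continuous $\Psi$, since $W^j\to W$ uniformly. It follows in general by approximation, since $W^j$ and $W$ have the same law. Hence $S_0\le\beta_0|Y(t_1)-Y^j(t_1)|\to0$ in probability as $j\to\infty$. Fatou's lemma gives $\mathbb P(\Omega_0)=0$.
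\end{proof}

\begin{proof}[Proof of Theorem \ref{obstruction}]
Put $\Gamma(t)=\int_t^T|\kappa|^2dr$, so that $\Gamma(s)>0$. By It\^o's formula, $m=(y,\kappa)$ is continuous on $[s,T]$ and
\begin{equation}\label{meq}
dm=(u,\kappa)\,dt+(z,\kappa)\,dW,\qquad m(T)=(\xi,\kappa(T)).
\end{equation}

\emph{Part (i).}
We construct a cost that asks $m$ to jump. Choose $s<s_0<s_1<T$ with $(s_1-s_0)\max|\kappa|^2<\Gamma(s_1)$. Let $P$ be the affine function with $P(s_0)=0$ and $P(s_1)=1/\Gamma(s_1)$. On $[s_0,s_1]$ put
\[
\rho=P'-|\kappa|^2P^2>0,\qquad \bar m(t)=\exp\Big(-\int_{s_0}^t|\kappa|^2P\,dr\Big).
\]
Let $l(t,y)=\ell(t,(y,\kappa(t)))$ for $s<t<s_1$ and $l=0$ otherwise, where
\[
\ell(t,m)=
\begin{cases}
1-e^{-m^2},&s<t\le s_0,\\[2pt]
\frac12\rho\,\bar m^2\big(e^{1-m^2/\bar m^2}-2\big),&s_0<t<s_1 .
\end{cases}
\]
On $(s_0,s_1)$ we have $\ell+\frac12\rho m^2\ge0$, with equality exactly when $|m|=\bar m$.

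Assume $m(T)=0$. Then $m(t)=-\E[\int_t^T(u,\kappa)dr\,|\,\F_t]$, and the Cauchy--Schwarz inequality gives $\E\int_{s_1}^T|u|^2dt\ge P(s_1)\E\,m(s_1)^2$. It\^o's formula for $Pm^2$ now yields
\begin{equation}\label{calib}
\E\int_{s_0}^T|u|^2dt\ge\E\int_{s_0}^{s_1}\big[\rho m^2+|u+Pm\kappa|^2+P(z,\kappa)^2\big]dt .
\end{equation}
Therefore
\[
J(\xi,u)\ge\E\int_s^{s_0}(1-e^{-m^2})\,dt+\E\int_{s_0}^{s_1}\big(\ell+\tfrac12\rho m^2\big)dt .
\]
If the right side were zero, continuity would give both $m(s_0)=0$ and $|m(s_0)|=1$. So $J(\xi,u)>0$ for every $u$.

For $0<\delta<s_0-s$, let $\epsilon$ be the sign of $W(s_0)-W(s_0-\delta)$, and take
\[
u(t)=-\epsilon\,P(t\wedge s_1)\,\bar m(t\wedge s_1)\,\kappa(t)\quad\text{for }t>s_0,\qquad u(t)=0\quad\text{for }t\le s_0 .
\]
Then $m=\epsilon\bar m$ on $[s_0,s_1]$ and $m=0$ on $[s,s_0-\delta]$. Equality holds in \eqref{calib}, and its last two terms vanish. Hence the cost accumulated on $[s_0,T]$ is zero, and $J(\xi,u)\le\delta$. Thus $v(\xi)=0$ is not attained.

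\emph{Part (ii).}
Now $m=((y_1,\kappa),(y_2,\kappa))\in\R^2$, and \eqref{meq} holds componentwise. Choose $s_0>s$ with $\Gamma(s_0)>0$, and take $\sigma$ from Lemma \ref{tsirelson}. Let $\chi:[0,\infty)\to[0,1]$ be smooth with compact support and equal to $1$ on $[0,1]$. For $t\in I_n$ and $Y,Z\in\R^2$ put
\[
\ell(t,Y,Z)=e^{-\beta_n}\sqrt{1+|Z-\sigma(t,Y)|^2}-\int_0^{|Z|}r\chi(r)\,dr .
\]
This function is bounded below. Because of the factor $e^{-\beta_n}$, its derivatives of each positive order are bounded uniformly in $t$. Define $l=0$ outside $(s,s_0]$, and on $(s,s_0]$ define
\[
l(t,y,z)=\Gamma(t)\,\ell(t,Y,Z),\qquad Y=\frac{(y,\kappa(t))}{\Gamma(t)},\qquad Z=\frac{(z,\kappa(t))}{\Gamma(t)} .
\]
With $\nu=e^{-\beta_n}(Z-\sigma)/\sqrt{1+|Z-\sigma|^2}$ we have $Z+\ell_Z=(1-\chi(|Z|))Z+\nu$ and $\ell_Y=-\sigma_Y^\top\nu$. Since $|\sigma|\le1$, we also have $(1-\chi(|Z|))Z\cdot\nu\ge0$. Hence
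\begin{equation}\label{nu}
|\nu|\le|Z+\ell_Z|,\qquad|\ell_Y|\le\beta_n|Z+\ell_Z|\qquad\text{on }I_n .
\end{equation}

Suppose that $(k,y,z)$ solves \eqref{ham}, where now $\gamma(t,k)=-k$. We have $l_y=\ell_Y\kappa$ and $l_z=\ell_Z\kappa$ on $(s,s_0]$. By uniqueness for \eqref{see}, $k=0$ before time $s$ and $k=p\kappa$ afterwards, where
\[
p(t)=-\int_s^{t\wedge s_0}\ell_Y\,dr-\int_s^{t\wedge s_0}\ell_Z\,dW\in\R^2 .
\]
Put $X=m-\Gamma p$. By \eqref{meq} with $u=-p\kappa$, the process $X$ is a martingale on $[s_0,T]$, and
\[
dX=\Gamma\ell_Y\,dt+\Gamma(Z+\ell_Z)\,dW\qquad\text{on }(s,s_0].
\]
On $\Omega_0$ we have $X(T)=0$, and so $X(s_0)=0$. For $t\in[t_{n+1},s_0]$, It\^o's formula and \eqref{nu} give
\[
\E\big[\mathbf 1_{\Omega_0}|X(t)|^2\big]+\frac12\E\int_t^{s_0}\mathbf 1_{\Omega_0}\Gamma^2|Z+\ell_Z|^2dr
\le2\beta_n^2\,\E\int_t^{s_0}\mathbf 1_{\Omega_0}|X|^2dr .
\]
By Gronwall's inequality, and since $n$ is arbitrary, $X=0$ and $Z+\ell_Z=0$ on $(s,s_0]\times\Omega_0$. On this set \eqref{nu} gives $Z=\sigma(t,Y)$ and $\ell_Y=0$. Thus $Y=p$ and $dY=\sigma(t,Y)\,dW$ there, which contradicts Lemma \ref{tsirelson}.
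\end{proof}

\section{Examples}

Our two examples lie on opposite sides of the alternative. In the first, the leading coefficient may be as rough in time as a Brownian path, and the problem is generically well posed. In the second, it is H\"older continuous of every order below one, and no optimal control exists.

We begin with the Dirichlet problem of \cite{MSS}. Let $\Lambda\subset\R^d$ be bounded and open, and consider
\begin{equation}\label{dirichlet}
\left\{
\begin{aligned}
dy&=\big\{-\partial_i(a^{ij}\partial_jy)-b^i\partial_iy-b^0y+\nu z+G+u\big\}dt+z\,dW\quad\text{in }[0,T]\times\Lambda,\\
y&=0\quad\text{on }[0,T]\times\partial\Lambda,\qquad y(T)=\xi ,
\end{aligned}
\right.
\end{equation}
with the cost
\begin{equation}\label{dcost}
\E\Big[\int_0^T\!\!\int_\Lambda\big\{\ell(t,x,y,\nabla y,z)+u^2\big\}dx\,dt+\int_\Lambda\ell_0(x,y(0,x))\,dx\Big].
\end{equation}
All data are jointly measurable, and predictable in $(t,\omega)$.

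\begin{assumption}\label{ass1}
The random fields $a,b^i,b^0,\nu,G$ are bounded. The matrix $a$ is symmetric and uniformly positive definite, and
\[
a(t,x)=a(0,x)+\int_0^t\dot a(r,x)\,dr+\int_0^t\tilde a(r,x)\,dW(r)
\]
with bounded $\dot a$ and $\tilde a$.
\end{assumption}

\begin{assumption}\label{ass2}
The functions $\ell$ and $\ell_0$ are bounded below and of class $C^2$ in the state variables, with bounded second derivatives. Their values and first derivatives at the origin are bounded.
\end{assumption}

No regularity in $x$ is required. For instance, $a=(2+\sin W(t))a_0(x)$ with a bounded measurable, symmetric, uniformly elliptic $a_0$ is allowed.

\begin{theorem}\label{ito}
Under Assumptions \ref{ass1} and \ref{ass2}, problem \eqref{dirichlet}--\eqref{dcost} is well posed, and its Hamiltonian system is solvable, for all $\xi$ outside a $\sigma$-porous subset of $L^2(\Omega,\F_T;L^2(\Lambda))$.
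\end{theorem}

\begin{proof}
Take $V=H_0^1(\Lambda)$, $H=U=U_0=L^2(\Lambda)$, $C=0$ and $A=A_0+A_1$, where $A_0=-\partial_i(a^{ij}\partial_j)$ and $A_1=-b^i\partial_i-b^0$. Assumption A holds, and $A_1^*$ is bounded from $H$ to $V^*$. By Theorem \ref{generic} it suffices to prove (S). We use a Carleman weight that depends on time only, as is usual for backward uniqueness; see \cite{DP}, and \cite{Lu} for stochastic equations.

\emph{Step 1: a weighted estimate.}
Let $s'-s\le\tau$ and $\lambda\ge1$, and put $\phi(t)=\lambda[(t-s)+(t-s)^2/(2\tau)]$. Then $\lambda\le\phi'\le2\lambda$ and $\phi''=\lambda/\tau$ on $[s,s']$. Let
\[
dk=-(A_0k+g_1)\,dt-g_2\,dW,\qquad k(s)=0,\qquad
Q=\E\int_s^{s'}e^{2\phi}\big(|g_1|_{V^*}^2+|g_2|^2\big)dt<\infty .
\]
We claim that for small $\tau$,
\begin{equation}\label{carleman}
\int_s^{s'}e^{2\phi}\|k\|^2dt\le K(\tau+\lambda^{-1})\big(Q+e^{2\phi(s')}\|k(s')\|^2\big),
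\end{equation}
with $K$ independent of $\tau$ and $\lambda$.

Write $e^\phi k=w_1+w_2$, where $w_1(s)=0$ and
\[
dw_1=-(A_0w_1+\lambda w_1+e^\phi g_1)\,dt-e^\phi g_2\,dW .
\]
It\^o's formula and coercivity give
\begin{equation}\label{w1}
\|w_1(s')\|^2+\lambda\int_s^{s'}\|w_1\|^2dt\le KQ .
\end{equation}
The remainder has no martingale part. It satisfies $w_2(s)=0$ and
\[
w_2'+(A_0-\phi')w_2=F:=(\phi'+\lambda)w_1,\qquad\int_s^{s'}\|F\|^2dt\le K\lambda Q .
\]

Let $w$ be the Galerkin approximation of $w_2$ in a finite-dimensional subspace of $V$. Let $S(t)$ be the symmetric operator induced by $A_0-\phi'$ on that subspace, with the inner product of $H$. By Assumption \ref{ass1} and It\^o's formula,
\[
d(Sw,w)=\Big[-2|Sw|^2+2(Sw,F)+\int_\Lambda\dot a^{ij}\partial_iw\,\partial_jw\,dx-\frac\lambda\tau|w|^2\Big]dt
+\Big(\int_\Lambda\tilde a^{ij}\partial_iw\,\partial_jw\,dx\Big)dW .
\]
The stochastic integral has mean zero, since the dimension is finite and $\E\sup_t|w|^2<\infty$. We have $(Sw,w)\ge-2\lambda|w|^2$, and the term containing $\dot a$ is at most $K_1\langle A_0w,w\rangle$ for a constant $K_1>0$. Hence
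\[
\frac\lambda\tau\int_s^{s'}\|w\|^2dt\le2\lambda\|w(s')\|^2+\frac12\int_s^{s'}\|F\|^2dt+K_1\E\int_s^{s'}\langle A_0w,w\rangle\,dt .
\]
The energy identity gives $\int\langle A_0w,w\rangle\,dt\le\int(3\lambda|w|^2+|F|^2)\,dt$. For $\tau\le1/(6K_1)$ we conclude that
\[
\int_s^{s'}\|w\|^2dt\le K\tau\big(\|w(s')\|^2+Q\big).
\]
For each $\omega$, the Galerkin approximations converge strongly to $w_2$ in $L^2(s,s';V)$, and in $H$ at time $s'$. Their squared norms are dominated by a multiple of $\int|F|^2dt$. So the last inequality holds for $w_2$. Together with \eqref{w1}, it proves \eqref{carleman}.

\emph{Step 2: property {\rm(S)}.}
Let $\eta_n$ be as in Definition \ref{defS}, and assume first that $s'-s\le\tau$. Let $\chi:[s,s']\to[0,1]$ be smooth, with $\chi(s)=0$ and $\chi=1$ on $[s+\delta,s']$. Apply \eqref{carleman} to $k=\chi\eta_n$, for which $g_1=A_1^*k-\chi f_n-\chi'\eta_n$ and $g_2=B^*k$. Then
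\[
Q\le K\int_s^{s'}e^{2\phi}\big[(1+L^2)\|k\|^2+\varepsilon_n^2+|\chi'|^2\|\eta_n\|^2\big]dt .
\]
Fix $\tau$ so small, depending only on $L$ and the coefficients, that the first term is absorbed in \eqref{carleman} for all large $\lambda$. Letting $n\to\infty$ gives
\[
\limsup_n\int_{s+2\delta}^{s'}\|\eta_n\|^2dt\le K_\delta\,e^{2\phi(s+\delta)-2\phi(s+2\delta)}\le K_\delta\,e^{-2\lambda\delta},
\]
with $K_\delta$ independent of $\lambda$. Let $\lambda\to\infty$ and then $\delta\to0$. Since $\|\eta_n(t)\|$ is uniformly bounded, $\int_s^{s'}\|\eta_n\|^2dt\to0$. Longer intervals are covered in steps of length $\tau/2$ by means of \eqref{pointwise}.
\end{proof}

The second example is a scalar equation on the torus $\mathbb T^2=(\R/2\pi\mathbb Z)^2$, with $V=H^1(\mathbb T^2)$ and $H=U=U_0=L^2(\mathbb T^2)$:
\begin{equation}\label{plis}
dy=\big\{-\partial_1^2y-a(t)\partial_2^2y+C(t)y+u\big\}dt+z\,dW,\qquad y(T)=\xi .
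\end{equation}

\begin{theorem}
There are deterministic data $a,C,l$ with the following properties. The function $a:[0,T]\to[\frac12,\frac32]$ is H\"older continuous of every order below one. The operators $C(t)$ are uniformly bounded and have rank at most one. The function $l(t,y)$ is bounded together with all its derivatives in $y$. For every $\xi\in\cH_T$, the cost $\E\int_0^T\{l(t,y)+\frac12|u|^2\}dt$ has no minimizer subject to \eqref{plis}.
\end{theorem}

\begin{proof}
We build a solution that vanishes at time $T$ by Pli\'s's method of switching between modes \cite{Pl}. Let $d_n=1/(n\log^2n)$. For a large $n_0$, place consecutive intervals $J_n=[\tau_n,\tau_n+d_n)$, $n\ge n_0$, so that they fill $[s,T)$ for some $s>0$. Take $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[\frac13,\frac23]$. Put
\[
a(t)=1-(-1)^n\frac{10}n\,\psi\Big(\frac{t-\tau_n}{d_n}\Big)\quad\text{on }J_n,
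\]
and $a=1$ elsewhere. For each $\vartheta<1$ the sequence $n^{-1}d_n^{-\vartheta}$ is bounded, so $a\in C^\vartheta[0,T]$.

Let $\varphi_n=\cos(n^2x_1)$ for even $n$ and $\varphi_n=\cos(n^2x_2)$ for odd $n$. These are orthogonal eigenfunctions of $A(t)=-\partial_1^2-a(t)\partial_2^2$ with equal norms. Their eigenvalues are $\mu_n=n^4$ and $\mu_n=a(t)n^4$, respectively. On the middle third of $J_n$,
\[
\mu_n-\mu_{n+1}=6n^3+O(n^2)\ge n^3 .
\]
Let $t_*$ be the midpoint of $J_n$, and define on $J_n$
\[
\kappa(t)=c_n\Big[\chi_-(t)\,e^{-\int_{t_*}^t\mu_n}\varphi_n+\chi_+(t)\,e^{-\int_{t_*}^t\mu_{n+1}}\varphi_{n+1}\Big].
\]
Here $\chi_+$ rises linearly from $0$ to $1$ on $[t_*-d_n/6,\,t_*-d_n/12]$, and $\chi_-$ falls linearly from $1$ to $0$ on $[t_*+d_n/12,\,t_*+d_n/6]$. Both are continuous, and locally constant elsewhere. The numbers $c_n>0$ are chosen to make $\kappa$ continuous.

While a cutoff is changing, its exponential factor is at most $e^{-n^3d_n/12}$ times the other one, and the other cutoff equals $1$. Hence $F=\kappa'+A\kappa$ satisfies
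\[
|F|\le12d_n^{-1}e^{-n^3d_n/12}|\kappa|\le K|\kappa| .
\]
It follows that $|\kappa|'\le(K-n^4/2)|\kappa|$ on $J_n$. Since $\sum n^4d_n=\infty$, we get $\kappa(t)\to0$ as $t\to T$.

Define $C$ by \eqref{defC}. It is bounded, and $\kappa$ solves $\kappa'+A_C^*\kappa=0$ on $[s,T)$. By uniqueness, $\kappa$ agrees with the variational solution on $[s,T]$, and so $\kappa(T)=0$. Theorem \ref{obstruction}(i) now applies to every $\xi$.
\end{proof}

\section{Conclusion}

For linear BSPDEs with a deterministic leading operator, a compact Gelfand triple and $B=0$, backward uniqueness is exactly the condition under which the existence theory for finite systems survives the loss of convexity in the state. When it holds, existence, uniqueness and convergence of minimizing sequences hold for generic terminal values, though not for all. When it fails, both optimal controls and solutions of the Hamiltonian system can be absent for every terminal value.

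For random $A$, or for $B\ne0$, we have proved only the sufficient condition (S). We do not know a necessary and sufficient condition in that case. We have not treated nonlinear state equations, and we make no claim of uniqueness for solutions of \eqref{ham} that are not optimal.

\end{document}
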